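\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,url}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cdom}{C_{\mathrm{domain}}}

\title{A Short Proof for Universal Sequence Preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Marsden and Hazan: online regression on a target convolved with Chebyshev coefficients predicts marginally stable, mildly asymmetric linear dynamical systems with average error $\tilde O(T^{-2/13})$, whatever the hidden dimension.
Their proof makes two separate studies of the Chebyshev polynomial, one of its complex values and one of its coefficients.
We observe that the coefficients are controlled by the value at the imaginary unit, so that one application of the parallelogram law replaces both studies.
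The resulting proof takes about a page and gives the better rate $\tilde O(T^{-1/6})$ on a sector of constant angle.
The argument extends to spectral filtering without any analysis of the filters. It also shows that ordinary repeated differencing achieves a better rate still.
\end{abstract}

\section{Introduction}

In online sequence prediction a learner receives an input $u_t$, guesses the output $y_t$, and pays for its error.
The task can become easier if the target is first passed through a fixed filter.
The best known example is the \textbf{differencing} of Box and Jenkins \cite{BJ}, in which one learns $y_t-y_{t-1}$.
Marsden and Hazan \cite{MH} learn instead
\[
y_t+c_1y_{t-1}+\dots+c_ny_{t-n},
\]
where the $c_k$ are the coefficients of the monic Chebyshev polynomial $M_n$.
Their main theorem says that, for a linear dynamical system (LDS) with eigenvalues near $[0,1]$, this filter lets gradient descent reach vanishing error at a rate free of the hidden dimension.
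The technical weight of the proof lies in its estimates for $M_n$, which prompts a question.

\begin{center}
\emph{How much does one need to know about the Chebyshev polynomial to prove that it preconditions?}
\end{center}

We show that one classical inequality, with a four-line proof, is enough.

\subsection{Our results}

Our main contribution is a short proof of the regression theorem \cite[Theorem 2.1]{MH}, for the same algorithm and the same family of polynomials.
The version we prove, Theorem~\ref{thm:main}, allows a wider spectrum and has a better rate.
Table~\ref{tab:compare} lists what is removed.
No result of \cite{MH} is assumed.

\begin{table}[ht]
\centering
\begin{tabular}{|p{3.3cm}|p{6.3cm}|p{4cm}|}
\hline
 & Marsden and Hazan \cite{MH} & This paper\\
\hline\hline
Values of $M_n$ on the spectrum & Taylor series of $\arccos$, Stirling's formula, a split of the series, and a bound on the complex cosine & Lemma~\ref{lem:ellipse} at $z=\lambda$\\
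\hline
Coefficients of $M_n$ & Factorial formula, a binomial estimate, and a numerical maximization & Lemma~\ref{lem:ellipse} at $z=i$\\
\hline
Allowed $\abs{\arg\lambda}$ & $(32\log_2(2T^3/d))^{-2}$ & $1/1000$\\
\hline
Average error & $T^{-2/13}\log^2T$ & $T^{-1/6}\log T$\\
\hline
\end{tabular}
\caption{The two proofs of the regression theorem. Here $d$ is the output dimension.}
\label{tab:compare}
\end{table}

Two further results take a few lines each and are not needed for the main proof.
Theorem~\ref{thm:sf} treats preconditioned spectral filtering without the Lipschitz, volume and trace estimates of \cite{MH}.
Theorem~\ref{thm:diff} shows that, if the polynomial may be changed, Chebyshev polynomials can be avoided altogether.

\subsection{Intuition for the Proof}

The reduction in \cite{MH} asks two things of a monic polynomial $p(z)=\sum_{k=0}^nc_kz^{n-k}$.
Its values on the spectrum should be small, so that old inputs can be ignored.
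Its coefficient norm $\norm{c}_1$ should be moderate, so that the weights on recent inputs can be learned.

For the Chebyshev polynomial these are questions of the same kind.
Its zeros are real and symmetric about the origin, so up to a factor $z$ it is a product of terms $z^2-x^2$.
Such a term has coefficient norm $1+x^2$, which is its modulus at $z=i$.
We therefore only need to bound values of $M_n$, and these are governed by the sum of distances
\[
\abs{z-1}+\abs{z+1}.
\]
This sum is at most slightly above $2$ at an eigenvalue, and it equals $2\sqrt2$ at $i$.

\subsection{Related work}

We keep the plan of \cite{MH}: convolve, compare with the truncated impulse response, and balance two error terms.
That plan and the form of Theorem~\ref{thm:general} are due to Marsden and Hazan.
The other relevant work is as follows.
\begin{enumerate}
\item The sequel \cite{MH2} obtains polylogarithmic cumulative squared loss on much wider sectors, using a second-order forecaster and Faber polynomials.
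It concerns a different algorithm, and its bound scales with $\max_t\abs{y_t}^2$, which can be of order $T^2$ here.
Its Chebyshev corollary is for real spectra.
We know of no earlier proof of the regression theorem besides the original.

\item Lemma~\ref{lem:ellipse} is the classical bound on a Bernstein ellipse; see \cite{Tref}.
Such ellipses have long been used for iterations with nonsymmetric matrices \cite{Man}.
It is also well known that Chebyshev polynomials are largest in the imaginary direction \cite{Fun}.
We claim no novelty for these facts, only for their use here.

\item Lemma~\ref{lem:gd} is the usual potential argument for Polyak's step size \cite{Pol,HK}.
Similar online arguments appear in \cite{CLW,PA}.

\item Spectral filtering originates in \cite{HSZ}, which also exploits the smallness of $x^s(1-x)$ on $[0,1]$.
Pai and Zheng \cite{PZ} use the differencing filter $(z^2-1)^m$ to cancel Jordan blocks with real eigenvalues.
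These are the closest precedents we know for Theorem~\ref{thm:diff}.
\end{enumerate}

\section{Main Results}

Throughout, $T\ge2$, the inputs $u_1,\dots,u_T\in\mathbb{C}^{d_{\mathrm{in}}}$ satisfy $\norm{u_t}_2\le1$, and the outputs are
\begin{equation}\label{eq:lds}
y_t=\sum_{s\ge0}CA^sBu_{t-s}\in\mathbb{C}^{d},
\end{equation}
with $u_t=0$ and $y_t=0$ for $t\le0$.
The transition matrix is $A=P\,\mathrm{diag}(\lambda_j)\,P^{-1}$ with all $\abs{\lambda_j}\le1$, and we set $\arg0=0$.
Put
\[
\kappa=\norm{P}_{\mathrm{op}}\norm{P^{-1}}_{\mathrm{op}},
\qquad
\Gamma=\kappa\,\norm{C}_F\norm{B}_{\mathrm{op}}.
\]
The matrix norms are left unspecified in \cite{MH}.
Appendix~\ref{app:conv} shows that they cannot all be operator norms, and reading them all as Frobenius norms only enlarges $\Gamma$.
Tuples of complex matrices are viewed as a real Euclidean space under the Frobenius norm, and $\nabla$ denotes any subgradient.

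\subsection{Chebyshev Preconditioning Applied to Regression}

Algorithm~\ref{alg:reg} is the regression algorithm of \cite{MH}, written for a general polynomial.

\begin{algorithm}[ht]
\caption{\label{alg:reg}Preconditioned regression \cite{MH}}
\begin{algorithmic}[1]
\STATE Input: a monic polynomial $p(z)=\sum_{k=0}^nc_kz^{n-k}$, a bound $\Cdom\ge\Gamma$, and a point $Q^1$ of
\[
\K=\{(Q_0,\dots,Q_{n-1}):\ \norm{Q_s}_F\le\Cdom\norm{c}_1\text{ for all }s\}.
\]
\FOR{$t=1$ to $T$}
\STATE Read $u_t$ and output $\hat y_t=\hat y_t(Q^t)$, where $\hat y_t(Q)=-\sum_{k=1}^nc_ky_{t-k}+\sum_{s=0}^{n-1}Q_su_{t-s}$.
\STATE Read $y_t$ and let $\ell_t(Q)=\norm{\hat y_t(Q)-y_t}_1$.
\STATE Set $Q^{t+1}=\mathrm{proj}_{\K}\bigl(Q^t-\eta_t\nabla\ell_t(Q^t)\bigr)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The statement in \cite{MH} leaves the degree and the step sizes to be chosen.
With $G=\sqrt{nd}$, we treat two step rules.
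\begin{itemize}
\item \emph{Polyak steps:} $Q^1=0$ and $\eta_t=\ell_t(Q^t)/G^2$.
\item \emph{Standard steps:} $Q^1\in\K$ is arbitrary and $\eta_t=\mathrm{diam}(\K)/(G\sqrt t)$. This is the rule behind the proof in \cite{MH}.
\end{itemize}

\begin{theorem}\label{thm:main}
Suppose $\abs{\arg\lambda_j}\le1/1000$ for all $j$.
Let $\gamma=(1+\sqrt2)/2$ and $n=\lceil\frac13\log_\gamma T\rceil$.
Then Algorithm~\ref{alg:reg} with $p=M_n$ and Polyak steps satisfies
\[
\frac1T\sum_{t=1}^T\norm{\hat y_t-y_t}_1\le\frac{(3n+4)\,\Gamma\sqrt d}{T^{1/6}}.
\]
With standard steps the same bound holds with $3\Cdom$ in place of $\Gamma$.
\end{theorem}

The proof is in Appendices~\ref{app:main} and~\ref{app:cheb}.
To recover \cite[Theorem 2.1]{MH}, note that the angle $(32\log_2(2T^3/d))^{-2}$ allowed there is at most $1/1024$ as soon as $T^3\ge d$.
(That hypothesis degenerates near $d=2T^3$; see Appendix~\ref{app:conv}.)
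Since $n\le1.23\log_2T+1$ and $1/6>2/13$, the first bound gives the stated rate $\tilde O(\kappa\norm{B}\norm{C}\sqrt d\,T^{-2/13})$.
The second gives the explicit form $9\Cdom\sqrt d\log_2^2(3T)\,T^{-2/13}$ from the appendix of \cite{MH}.

\subsection{Chebyshev Preconditioning Applied to Spectral Filtering}

The second algorithm of \cite{MH} adds filtered inputs to the regression.
Run Algorithm~\ref{alg:reg} with the polynomial $(z^2-1)M_n(z)$ of degree $n+2$, and add to its prediction
\[
\sum_{j=1}^rW_jv_{t,j},\qquad v_{t,j}=\frac1{\sqrt T}\sum_{s\ge1}\phi_j(s)\,u_{t-n-s}.
\]
The filters $\phi_1,\dots,\phi_r$ are orthonormal vectors.
The weights $W_j$ are learned jointly with $Q$, subject to $\norm{W_j}_F\le R$.
This adjusts the printed version in three places: the polynomial is signed so as to be monic, the number of input lags equals its degree, and the radius for $Q$ uses its coefficients and includes $\kappa$.

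\begin{theorem}\label{thm:sf}
Let the spectrum and $n$ be as in Theorem~\ref{thm:main}.
For any orthonormal filters and any $R\ge0$, this algorithm, started at zero and run with Polyak steps for $G=\sqrt{(n+3)d}$, satisfies
\[
\frac1T\sum_{t=1}^T\norm{\hat y_t-y_t}_1\le\frac{(6n+26)\,\Gamma\sqrt d}{T^{1/6}}.
\]
\end{theorem}

By comparison, \cite[Theorem 2.2]{MH} gives the rate $T^{-1/39}$ for arguments up to $T^{-1/3}$.

\subsection{Differencing Applied to Regression}

Taking $p(z)=z^{n-m}(z-1)^m$ in Algorithm~\ref{alg:reg} amounts to differencing the target $m$ times and regressing on the last $n$ inputs.

\begin{theorem}\label{thm:diff}
Suppose $\abs{\arg\lambda_j}\le1/L$ for all $j$, where $L\ge2$ is an integer.
Let $m=\lceil\frac32\log_LT\rceil$ and $n=mL$.
Then Algorithm~\ref{alg:reg} with this $p$ and Polyak steps satisfies
\[
\frac1T\sum_{t=1}^T\norm{\hat y_t-y_t}_1\le2(n+2)\,\Gamma\sqrt d\;T^{-\frac12+\frac{3}{2\log_2L}}.
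\]
\end{theorem}

The rate is $\tilde O(T^{-1/5})$ already for $L=32$.
For fixed $d$, the hypothesis of \cite{MH} allows $L$ of order $\log^2T$, and the rate becomes $T^{-1/2+o(1)}$.
Theorems~\ref{thm:sf} and~\ref{thm:diff} are proved in Appendix~\ref{app:other}.

\section{Proof Overview}

\paragraph{Regression.}
Let $\delta=\max_j\abs{p(\lambda_j)}$.
The filtered target is a convolution of the inputs with matrices of norm at most $\Gamma\norm{c}_1$, and at most $\Gamma\delta$ from lag $n$ on.
Gradient descent competes with the first $n$ of these matrices.
Its average error is therefore at most
\[
\Gamma\sqrt d\,\Bigl(\underbrace{n\norm{c}_1/\sqrt T}_{\text{learning recent inputs}}+\underbrace{2T\delta}_{\text{ignoring old inputs}}\Bigr).
\]
Theorems~\ref{thm:main} and~\ref{thm:diff} follow by substituting bounds for $\norm{c}_1$ and $\delta$.

\paragraph{Spectral filtering.}
We compete with the same matrices and give the filters weight zero.
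The filters then enter only through the gradient norm, which Bessel's inequality controls.

\subsection{Using the Chebyshev Polynomial on an Ellipse}

For $n\ge1$, the monic Chebyshev polynomial is defined by $M_n(\cos\theta)=2^{1-n}\cos n\theta$, or equivalently by
\begin{equation}\label{eq:cheb}
M_n\Bigl(\frac{w+w^{-1}}2\Bigr)=\frac{w^n+w^{-n}}{2^n}\qquad(w\in\mathbb{C}\setminus\{0\}).
\end{equation}
The following is the only estimate for it that we use. Its proof is in Appendix~\ref{app:cheb}.

\begin{lemma}\label{lem:ellipse}
If $\rho\ge1$ and $\abs{z-1}+\abs{z+1}\le\rho+\rho^{-1}$, then $\abs{M_n(z)}\le2(\rho/2)^n$.
\end{lemma}

\section{Discussion}

The proof in \cite{MH} keeps $\abs{M_n(\lambda)}$ within a constant factor of $2^{-n}$, which forces the sector to shrink as $n$ grows.
The theorem only needs this quantity to decay fast enough relative to the growth of the coefficients.
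Both exponential rates can be read from one inequality, and comparing them leaves room for a sector of fixed angle.
As in \cite{MH}, our guarantees are for noiseless outputs and depend on the conditioning $\kappa$ of the eigenbasis.
We have not optimized the constants $1/1000$ and $1/6$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We record a bound for gradient descent, apply it to an arbitrary polynomial, and then specialize to $M_n$.

\begin{lemma}[Online Gradient Descent]\label{lem:gd}
Let $\ell_1,\dots,\ell_T$ be nonnegative, convex, $G$-Lipschitz functions on a Euclidean space, and let $\K$ be closed and convex.
Suppose $Q^*\in\K$ has $\ell_t(Q^*)\le\varepsilon$ for all $t$.
Then projected gradient descent with $\eta_t=\ell_t(Q^t)/G^2$ has average loss at most $G\norm{Q^1-Q^*}/\sqrt T+2\varepsilon$.
\end{lemma}

\begin{proof}
Write $a_t=\ell_t(Q^t)$ and $D_t=\norm{Q^t-Q^*}$.
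Projection does not increase the distance to $Q^*$, so convexity gives
\[
D_{t+1}^2\le D_t^2-2\eta_t(a_t-\varepsilon)+\eta_t^2G^2=D_t^2-(a_t^2-2\varepsilon a_t)/G^2.
\]
Let $a$ be the mean of the $a_t$.
Summing over $t$ and using $a^2\le\frac1T\sum_ta_t^2$, we get $a(a-2\varepsilon)\le G^2D_1^2/T$.
Hence $a-2\varepsilon\le GD_1/\sqrt T$.
\end{proof}

\begin{theorem}[General Form]\label{thm:general}
Let $p$ be monic of degree $n\ge1$, and let $\delta=\max_j\abs{p(\lambda_j)}$.
Then Algorithm~\ref{alg:reg} with Polyak steps satisfies
\[
\frac1T\sum_{t=1}^T\norm{\hat y_t-y_t}_1\le\Gamma\sqrt d\,\Bigl(\frac{n\norm{c}_1}{\sqrt T}+2T\delta\Bigr).
\]
With standard steps the same bound holds with $3\Cdom$ in place of $\Gamma$.
\end{theorem}

\begin{proof}
Substituting \eqref{eq:lds} and collecting the coefficient of each input,
\[
\sum_{k=0}^nc_ky_{t-k}=\sum_{s\ge0}H_su_{t-s},
\qquad H_s=C\,h_s(A)\,B,
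\qquad h_s(z)=\sum_{k=0}^{\min(s,n)}c_kz^{s-k}.
\]
Diagonalizing $A$ gives $\norm{H_s}_F\le\Gamma\max_j\abs{h_s(\lambda_j)}$.
This is at most $\Gamma\norm{c}_1$ for every $s$.
For $s\ge n$ it is at most $\Gamma\delta$, because then $h_s(z)=z^{s-n}p(z)$.
So $Q^*=(H_0,\dots,H_{n-1})$ lies in $\K$, and
\begin{equation}\label{eq:comp}
\norm{Q^*}_F\le\sqrt n\,\Gamma\norm{c}_1,
\qquad
\ell_t(Q^*)=\Bigl\lVert\sum_{s=n}^{t-1}H_su_{t-s}\Bigr\rVert_1\le\sqrt d\,T\,\Gamma\delta=:\varepsilon.
\end{equation}
The vector $(u_t,\dots,u_{t-n+1})$ has norm at most $\sqrt n$, so $\ell_t$ is Lipschitz with constant $G=\sqrt{nd}$.
Lemma~\ref{lem:gd} now gives the first claim.

For standard steps, replace the lemma by the textbook regret bound (\cite{Zin}, in the form of \cite[Theorem 3.1]{Haz}): for convex $G$-Lipschitz losses on a closed convex set of diameter $D$, the steps $D/(G\sqrt t)$ give total loss at most $\frac32GD\sqrt T$ above that of any fixed point of the set.
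Here $D=2\sqrt n\,\Cdom\norm{c}_1$, so the average loss is at most $3\Cdom\sqrt d\,n\norm{c}_1/\sqrt T+\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply Lemma~\ref{lem:ellipse} twice. By the choice of $n$, we have $T^{1/3}\le\gamma^n\le\gamma T^{1/3}$.

\emph{At the point $i$.}
The zeros $\cos\frac{(2k-1)\pi}{2n}$ of $M_n$ are real and symmetric about $0$.
Thus $M_n(z)=z^{\,n\bmod2}\prod_x(z^2-x^2)$, where $x$ runs over the positive zeros.
Expanding the product gives $\norm{c}_1\le\prod_x(1+x^2)=\abs{M_n(i)}$.
Since $\abs{i-1}+\abs{i+1}=2\sqrt2$, the lemma applies with $\rho=1+\sqrt2$, and
\begin{equation}\label{eq:coef}
\norm{c}_1\le2\gamma^n\le3T^{1/3}.
\end{equation}

\emph{At an eigenvalue $\lambda$.}
We have $\abs{\lambda+1}\le1+\abs{\lambda}$.
Passing through the point $\abs{\lambda}$ gives $\abs{\lambda-1}\le\abs{\arg\lambda}+1-\abs{\lambda}$.
The sum is at most $2+\frac1{1000}<\frac{32}{31}+\frac{31}{32}$, so the lemma applies with $\rho=\frac{32}{31}$.
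Since $\gamma^7=\frac{239+169\sqrt2}{128}<\frac{15}4<(\frac{31}{16})^2$,
\begin{equation}\label{eq:val}
\delta\le2(16/31)^n\le2\gamma^{-7n/2}\le2T^{-7/6}.
\end{equation}
Substituting \eqref{eq:coef} and \eqref{eq:val} into Theorem~\ref{thm:general} completes the proof.
\end{proof}

\section{Chebyshev Polynomials on an Ellipse}\label{app:cheb}

\begin{proof}[Proof of Lemma~\ref{lem:ellipse}]
Write $z=(w+w^{-1})/2$. Replacing $w$ by $w^{-1}$ if necessary, assume $\abs{w}\ge1$.
Since $z\pm1=(w\pm1)^2/(2w)$, the parallelogram law gives
\[
\abs{z-1}+\abs{z+1}=\frac{\abs{w-1}^2+\abs{w+1}^2}{2\abs{w}}=\abs{w}+\abs{w}^{-1}.
\]
The function $x+x^{-1}$ is strictly increasing on $[1,\infty)$, so $\abs{w}\le\rho$.
By \eqref{eq:cheb}, $\abs{M_n(z)}\le2\rho^n/2^n$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:sf} and~\ref{thm:diff}}\label{app:other}

\begin{proof}[Proof of Theorem~\ref{thm:sf}]
By Bessel's inequality in each input coordinate, $\sum_j\norm{v_{t,j}}_2^2\le\frac1T\sum_{s=1}^T\norm{u_s}_2^2\le1$.
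So the loss is $\sqrt{(n+3)d}$-Lipschitz in $(Q,W)$.
Multiplying $M_n$ by $z^2-1$ at most doubles both $\norm{c}_1$ and $\delta$.
Take the comparator $Q^*$ of \eqref{eq:comp} for this polynomial, together with $W^*=0$.
By \eqref{eq:coef} and \eqref{eq:val}, its norm is at most $6\sqrt{n+2}\,\Gamma T^{1/3}$ and its loss is at most $4\Gamma\sqrt d\,T^{-1/6}$ in each round.
Apply Lemma~\ref{lem:gd}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diff}]
Here $p(z)=\bigl(z^{L-1}(z-1)\bigr)^m$ and $\norm{c}_1=2^m$.
If $\lambda$ is an eigenvalue and $x=\abs{\lambda}$, then
\[
\abs{\lambda^{L-1}(\lambda-1)}\le x^{L-1}(1-x)+\frac1L\le\frac{1-x^L}{L}+\frac1L\le\frac2L.
\]
Hence $\delta\le(2/L)^m\le2^mT^{-3/2}$.
Theorem~\ref{thm:general} bounds the average error by $(n+2)\,2^m\,\Gamma\sqrt{d/T}$, and $2^m\le2T^{3/(2\log_2L)}$.
\end{proof}

\section{Two Conventions in the Original Statement}\label{app:conv}

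The following examples explain how we read \cite[Theorem 2.1]{MH}. They play no part in the proofs.

\paragraph{Matrix norms.}
Let $d$ be a power of two with $T\le d<2T$, and take $A=B=I_d$ and $u_t=e_t$.
Let $C$ be an orthogonal Hadamard matrix with entries $\pm d^{-1/2}$, whose columns are multiplied by independent uniform signs.
All operator norms equal $1$.
The increment $y_t-y_{t-1}$ is a fresh random sign times a vector of $\ell_1$ norm $\sqrt d$, so every predictor has expected loss at least $\sqrt d$ in each round.
The theorem therefore fails if all norms are operator norms.
A Frobenius norm on $C$ suffices, and the same proof works if it is placed on $B$ instead.
For scalar outputs the two norms of $C$ coincide.

\paragraph{The angle.}
The threshold $(32\log_2(2T^3/d))^{-2}$ is at most $1/1024$ unless $T^3<d<4T^3$, and Theorem~\ref{thm:main} covers every case outside this window.
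Inside it the logarithm passes through zero, and near $d=2T^3$ the hypothesis admits every argument.
Some exclusion of this kind is needed.
Take $A=i$, $B=1$, $C=d^{-1/2}(1,\dots,1)^{\top}$, $u_1=1$, and all later inputs zero.
Then $\Gamma=1$, and Algorithm~\ref{alg:reg} with $p=M_n$ has loss $\sqrt d\,\abs{M_n(i)}\ge\sqrt d$ in every round after the $n$-th.

\end{document}
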